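# A Universal Contraction Threshold for Finite-Sample Guarantees of Asynchronous Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asynchronous algorithm for finding the fixed point of a $\beta$-contraction $H$ follows, on average, the operator $NH+(I-N)$, where $N$ holds the update frequencies. In the maximum norm this operator is again a contraction, which underlies the finite-sample theory of $Q$-learning. We ask how small $\beta$ must be in other norms, assuming only that the norm ignores the signs of the updated blocks. The existing theory is guaranteed to apply, after a change of norm, when $\beta<e/(e+\log\kappa)$, where $\kappa$ is the ratio of the extreme frequencies. This threshold is sharp and vanishes as $\kappa\to\infty$. Our main result is that the algorithm keeps working beyond it. For $\beta\le 1/4$, mean-square bounds of the usual form hold under Markovian noise for all such norms, dimensions and frequencies, even when no norm is a Lyapunov function. For affine $H$, the exact stability threshold is $4/(2\sqrt2+\arccos(-1/3))\approx0.844$. For nonlinear $H$, the bounds can fail at $\beta=3/4$.

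## 1 Introduction

Stochastic approximation (SA) is the standard way to solve a fixed-point equation from samples. In reinforcement learning (RL) it is usually asynchronous: the data decide which part of the iterate is updated, and some parts are updated far more often than others.

Chen et al. (2021) analyze such algorithms in two steps. They first prove finite-sample bounds for Markovian SA whose expected operator is a contraction in an arbitrary norm. They then check that the expected operator of each algorithm, which they call its asynchronous Bellman operator, is a contraction. For $Q$-learning this operator is
$$\bar F(x)=NH(x)+(I-N)x, \tag{1}$$
where $H$ is the Bellman operator and $N$ is the diagonal matrix of update frequencies.

The first step works in every norm, whereas the second uses the structure of the maximum norm. This suggests a question. *In a general norm, how strongly must $H$ contract for the asynchronous algorithm to converge, and must it contract more strongly as the frequencies become more uneven?*

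### 1.1 Main Contributions

We consider norms that do not change when the sign of a block is flipped. Let $\beta$ be the contraction factor of $H$, and let $\kappa=N_{\max}/N_{\min}$.

**Finite-Sample Bounds for All Frequencies.** When $\beta\le1/4$, we prove mean-square bounds with absolute constants (Theorem 2.1). A constant stepsize $\alpha$ gives geometric convergence to accuracy $O(\alpha)$, and a suitable diminishing stepsize gives the rate $O(1/k)$. The requirement on $\beta$ does not depend on the norm, the dimension or $\kappa$.

**The Exact Range of Norm-Based Analysis.** When $\beta<e/(e+\log\kappa)$, a damped version of (1) is a contraction in some norm. Above this value there are instances for which no norm is a Lyapunov function (Theorem 3.1). For large $\kappa$, Theorem 2.1 therefore covers instances that the contractive theory cannot reach.

**The Exact Threshold for Affine Operators.** Affine contractions are stable for all frequencies when $\beta<4/(2\sqrt2+\arccos(-1/3))$, and they can diverge for every larger $\beta$ (Theorem 3.2).

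**A Smaller Threshold for Nonlinear Operators.** We construct a $3/4$-contraction whose mean dynamics have a periodic orbit (Theorem 3.3). The best constant in Theorem 2.1 thus lies in $[1/4,3/4]$. We do not determine its exact value.

### 1.2 Motivation and Technical Approach

#### 1.2.1 Illustration via $\ell_p$-Norms

Each coordinate of $\bar F(x)$ is a convex combination of the same coordinates of $x$ and $H(x)$. In the maximum norm, this gives the contraction factor $1-N_{\min}(1-\beta)$. In the $\ell_p$-norm, set $q(x)^p=\sum_i|x_i|^p/N_i$. Convexity gives
$$q(\bar F(x)-\bar F(y))^p\le q(x-y)^p-(1-\beta^p)\|x-y\|_p^p,$$
so every $\beta<1$ is again enough. Neither argument covers a mixed norm such as $\max_j\sum_i|x_{ji}|$, which measures the worst-state error of a transition kernel.

#### 1.2.2 Reformulation as a Feedback Loop

The mean dynamics of the algorithm are
$$\dot x=N(H(x)-x). \tag{2}$$
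Up to a decaying term, their solutions satisfy $x=\mathcal T(H(x))$, where
$$(\mathcal Tu)(t)=\int_0^\infty K(r)u(t-r)\,dr,\qquad K(r)=Ne^{-Nr}. \tag{3}$$
The filter $\mathcal T$ averages each block over its own time scale. Its output can therefore combine values that the input took at different times. As a result, $\mathcal T$ can enlarge $\sup_t\|u(t)\|$ by a factor of order $\log\kappa$.

#### 1.2.3 Analyzing the Increments of the Trajectory

A contraction shrinks the increments of a trajectory as well as its distance to the fixed point. In particular, it shrinks
$$\sup_{s<t}\frac{\|x(t)-x(s)\|}{\sqrt{t-s}}.$$
In this seminorm the gain of $\mathcal T$ is less than $4$, whatever $N$ is. Accumulated noise also grows like $\sqrt{t-s}$ in root mean square, so the same seminorm controls the stochastic error. We use it in place of a Lyapunov function.

### 1.3 Related Literature

For weighted maximum-norm contractions, convergence of asynchronous SA was proved by Tsitsiklis (1994). Finite-sample bounds were given by Qu and Wierman (2020) and Chen et al. (2021), and sharper ones for $Q$-learning by Li et al. (2020). Borkar and Soumyanath (1997) study fixed-point flows in $\ell_p$-norms. The current theory for arbitrary norms is surveyed by Chen and Maguluri (2026). It assumes that the expected operator is itself a contraction or pseudo-contraction, and its Lyapunov function, the generalized Moreau envelope, is a squared norm.

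Another approach gives each block its own stepsize counter, so that the effective frequencies become equal (Borkar, 1998; Yu et al., 2024). Without such counters, average-reward TD-learning can diverge (Antrobius and Zhang, 2026). We keep a common stepsize, as Chen et al. (2021) do.

Our proof uses two classical ideas. One is the small-gain argument of Zames (1966). The other is maximal Hölder regularity for analytic semigroups (Da Prato and Grisvard, 1975; Lunardi, 1995), of which Lemma A.1 is a weighted version with explicit constants. We are not aware of an earlier use of the latter in SA, or of earlier work on the thresholds found here. Work related to each threshold is discussed in Section 3.

## 2 Asynchronous Stochastic Approximation

### 2.1 Problem Setting

Partition the coordinates of $\mathbb R^d$ into $m$ blocks. For $a\in\mathbb R^m$, let $D_a$ multiply block $i$ by $a_i$. Let $N=D_{(N_1,\dots,N_m)}$ with $N_i\in(0,1]$.

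**Assumption 2.1.** The norm $\|\cdot\|$ is *sign-invariant*: $\|D_\varepsilon x\|=\|x\|$ for all $x$ and all $\varepsilon\in\{\pm1\}^m$. The map $H$ is a $\beta$-contraction in this norm, with fixed point $x^*$.

Since the cube is the convex hull of its vertices, the induced operator norm satisfies
$$\|D_a\|\le\max_i|a_i|. \tag{4}$$
Examples include all monotone norms, all mixed $\ell_p(\ell_q)$-norms, and the spectral and nuclear norms of a matrix updated row by row.

*Remark.* Some link between the norm and the blocks is necessary. The matrix $J=\begin{pmatrix}2&-2\\2&-2\end{pmatrix}$ is nilpotent, so its operator norm is arbitrarily small in a suitable norm. Yet $N(J-I)$ has positive trace for $N=\mathrm{diag}(4/5,1/5)$. For a general norm, our results apply to $\max_\varepsilon\|D_\varepsilon x\|$, with $\beta$ replaced by $\beta\max_\varepsilon\|D_\varepsilon\|$.

Starting from a deterministic $x_0$, the algorithm is
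$$x_{k+1}=x_k+\alpha_k\big(F(x_k,Y_k)-x_k+w_k\big). \tag{5}$$
Write $G(x,y)=F(x,y)-x$, and let $\mathcal F_k$ be generated by $(Y_j,w_j)_{j<k}$.

**Assumption 2.2.** The process $\{Y_k\}$ takes finitely many values, and $\mathbb P(Y_k=y\mid\mathcal F_k)=P(Y_{k-1},y)$ for $k\ge1$. The kernel $P$ has a stationary distribution $\mu$, and $\max_y\|P^\tau(y,\cdot)-\mu\|_{\rm TV}\le1/4$ for an integer $\tau\ge1$.

**Assumption 2.3.** The expected operator $\mathbb E_{Y\sim\mu}F(\cdot,Y)$ is given by (1). There are $A\ge1$ and $B>0$ such that:

1. for every $y$, the map $G(\cdot,y)$ is $A$-Lipschitz and $\|G(x^*,y)\|\le B$;
2. $\mathbb E[w_k\mid\mathcal F_k]=0$ and $\|w_k\|\le A\|x_k-x^*\|+B$.

The *basic scheme* is the case in which $Y_k$ is a block index and $F(x,i)$ replaces block $i$ of $x$ by block $i$ of $H(x)$. Then $N_i=\mu(i)$.

**Definition 2.1.** Let $S$ be the least constant such that $\mathbb E\|\sum_j\zeta_j\|^2\le S\sum_j\mathbb E\|\zeta_j\|^2$ for all finite martingale difference sequences.

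John's theorem gives $1\le S\le d$. For the maximum, $\ell_\infty(\ell_2)$ and spectral norms, $S=O(\log(2d))$ (Juditsky and Nemirovski, 2008).

**Condition 2.1.** For an absolute constant $c_0$ given in Appendix A, the stepsizes are positive and satisfy
$$\alpha_0\le\frac{c_0N_{\min}}{S\tau A^2},\qquad 1\le\frac{\alpha_k}{\alpha_{k+1}}\le e^{N_{\min}\alpha_k/10}\quad(k\ge0).$$

This allows small constant stepsizes. For large $k_0$, it also allows $\alpha_k=\alpha/(k+k_0)^\xi$ when $\xi\in(0,1)$, and when $\xi=1$ and $\alpha\ge10/N_{\min}$.

### 2.2 Finite-Sample Convergence Guarantees

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.3 and Condition 2.1 hold, and that $\beta\le1/4$. There is an absolute constant $C_0$ such that, for all $k\ge0$,*
$$\mathbb E\|x_k-x^*\|^2\le C_0\,\kappa\|x_0-x^*\|^2\exp\Big(-\frac{N_{\min}}{10}\sum_{j<k}\alpha_j\Big)+C_0\frac{SB^2\tau}{N_{\min}}\,\alpha_k.$$

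The first term is the bias. Its exponent is within a constant factor of the best possible, as $H\equiv0$ shows. The second term is the variance. Its order $B^2\alpha/N_{\min}$ is already attained by a scalar recursion with constant stepsize and independent noise $\pm B$. With $\alpha_k=10/(N_{\min}(k+k_0))$, both terms are $O(1/k)$.

Choosing a constant stepsize that makes the variance at most $\epsilon^2/2$ gives the sample complexity.

**Corollary 2.1.** *When $\beta\le1/4$, the number of samples needed for $\mathbb E\|x_k-x^*\|\le\epsilon$ is*
$$O\!\left(\frac{S\tau}{N_{\min}^2}\max\Big\{A^2,\frac{B^2}{\epsilon^2}\Big\}\log\Big(2+\frac{\kappa\|x_0-x^*\|}{\epsilon}\Big)\right).$$

*Remark.* The $n$-th iterate of a $\gamma$-contraction has $\beta\le1/4$ once $n\ge\log4/\log(1/\gamma)$. Whenever that iterate can be sampled as in Assumption 2.3, one value of $n$ therefore works for all update frequencies. It has the same order as the value that Chen et al. (2021) derive for $n$-step TD from a bias–variance trade-off.

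### 2.3 Outline of the Proof

The full proof is in Appendix A. Interpolate the iterates on the time scale $\sum_{j<k}\alpha_j$, and let $W$ be their accumulated deviation from (2). Then
$$x=\mathcal T(H(x))+(W-\mathcal TW)+g,$$
where $g$ carries the initial condition.

#### 2.3.1 A Weighted Hölder Seminorm

We define a seminorm $[\,\cdot\,]$ that compares root-mean-square increments with $\sqrt{t-s}$, weighted by the error bound we wish to prove. Contraction gives $[H(x)]\le[x]/4$, and Lemma A.1 gives $[\mathcal Tu]\le3.84[u]$. Since $3.84<4$, we can bound $[x]$ in terms of $[W]$. Small increments make $\mathcal T(H(x))$ close to $H(x)$, so $x$ is close to a fixed point.

#### 2.3.2 Handling the Markovian Noise

We split time into residue classes modulo $\tau$ and apply the Poisson-equation decomposition (Benveniste et al., 1990) to each class. This bounds $[W]$ by a constant plus a small multiple of the normalized error. Condition 2.1 lets us absorb that multiple.

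## 3 Thresholds for the Contraction Factor

An *instance* is a triple $(\|\cdot\|,H,N)$ satisfying Assumption 2.1. Multiplying $N$ by a positive constant only rescales time in (2). We therefore allow arbitrary positive frequencies in the constructions, and normalize them to sum to one when running the basic scheme.

### 3.1 Contraction in Some Norm

Call an instance *reducible* if $(1-\eta)I+\eta\bar F$ is a contraction in some norm for some $\eta>0$. After dividing the stepsizes by $\eta$, this is the contraction assumption of Chen et al. (2021).

Call a norm $q$ a *Lyapunov norm* if, for some $c>0$, every solution of (2) satisfies $q(x(t)-x^*)\le e^{-ct}q(x(0)-x^*)$. Every reducible instance has one, because convexity gives
$$\frac{d}{dt}q(x-x^*)\le\frac{q(x-x^*+\eta\dot x)-q(x-x^*)}{\eta}\quad\text{for almost every }t.$$

**Theorem 3.1.** *Fix $\kappa\ge1$, and let $\beta_\kappa=e/(e+\log\kappa)$.*

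1. *If $\beta<\beta_\kappa$, every instance with frequency ratio $\kappa$ is reducible.*
2. *If $\beta_\kappa<\beta<1$, some instance with frequency ratio $\kappa$ has no Lyapunov norm. It can be chosen with scalar blocks and the norm $\max_j\sum_i|x_{ji}|$.*

The proof is in Appendix B. When $\kappa>e^{3e}\approx3480$, we have $\beta_\kappa<1/4$. Theorem 2.1 then covers instances on which no squared norm, and hence no generalized Moreau envelope, has the required negative drift.

**Related Literature on Lyapunov Norms.** The norm used in part 1 comes from the standard construction for switched linear systems (Rota and Strang, 1960; Molchanov and Pyatnitskiy, 1989). The new points are the exact threshold and its attainment by a single contraction.

### 3.2 Affine Operators

A matrix is *Hurwitz* if all its eigenvalues have negative real parts. Define
$$\beta_{\rm aff}=\frac{4}{2\sqrt2+\arccos(-1/3)}=0.8440\ldots$$

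**Theorem 3.2.**

1. *If $H(x)=Jx+b$ and $\beta<\beta_{\rm aff}$, then $N(J-I)$ is Hurwitz for every $N$.*
2. *If $\beta_{\rm aff}<\beta<1$, there is an instance with $H(x)=Jx$ and two-dimensional blocks such that $N(J-I)$ has an eigenvalue with positive real part. For the basic scheme with i.i.d. block indices, $\|\mathbb Ex_k\|\to\infty$ whenever $\sum_k\alpha_k=\infty$ and $x_0$ lies outside a fixed proper subspace.*

The proof is in Appendix C. In part 1, the Lyapunov equation makes the instance reducible in a Euclidean norm (see Chen and Maguluri, 2026). The existing finite-sample bounds then apply, with constants depending on the instance.

The constant has a geometric meaning. The frequency responses $N_i/(N_i+\mathrm i\omega)$ lie on a half-circle $\Gamma$, and $1/\beta_{\rm aff}$ is a quarter of the perimeter of the convex hull of $\Gamma\cup(-\Gamma)$.

**Related Literature on Diagonal Scaling.** Stability under all positive diagonal scalings is called $D$-stability (Arrow and McManus, 1958; Kushel, 2019). Theorem 3.2 is a sharp norm criterion for its block version. A perimeter condition like that of Lemma C.1 also appears in the joint measurability of qubit measurements (Andrejic and Kunjwal, 2020).

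### 3.3 Nonlinear Operators

**Theorem 3.3.** *There is an instance with $\beta=3/4$, scalar blocks and the norm $\max_j(|x_{j1}|+|x_{j2}|)$ for which (2) has a nonconstant periodic solution. Run the basic scheme from a point of this orbit, with i.i.d. block indices, $w_k=0$ and constant stepsize $\alpha$. Then*
$$\inf_{t\ge0}\ \lim_{\alpha\to0}\ \mathbb E\|x_{\lfloor t/\alpha\rfloor}-x^*\|^2>0.$$
*In particular, no choice of constants makes the bound of Theorem 2.1 valid for this instance.*

The proof is in Appendix D. By Theorem 3.2, the Jacobian of (2) in this example is Hurwitz wherever it exists, so linearization cannot detect the failure.

**Related Literature on Nonlinear Feedback.** The same phenomenon occurs in counterexamples to Kalman's conjecture in control theory; see Leonov and Kuznetsov (2013). Here it occurs under a prescribed contraction factor.

## 4 Conclusion

In a sign-invariant norm, the contraction factor that guarantees a Lyapunov norm decreases like $e/\log\kappa$. The factor that guarantees finite-sample convergence is a universal constant. We obtained this constant by applying the contraction to the increments of the trajectory. The stability threshold is exactly $\beta_{\rm aff}$ for affine operators. Locating the nonlinear threshold within $[1/4,3/4]$ remains open.

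# Appendices

## A Proof of Theorem 2.1

Translate so that $x^*=0$, and take $c_0=10^{-8}$. Write $\nu=N_{\min}$ and $\bar G(x)=N(H(x)-x)$. For a random vector $Z$, write $|Z|=(\mathbb E\|Z\|^2)^{1/2}$.

Let $t_k=\sum_{j<k}\alpha_j$. Define $x(t)$ and $\log\alpha(t)$ by linear interpolation of $x_k$ and $\log\alpha_k$ at the times $t_k$, and keep both constant for $t\le0$. Set
$$\delta(t)=\sqrt{S\tau\alpha(t)/\nu},\qquad \psi(t)=\sqrt\kappa\,\|x_0\|e^{-\nu t_+/20}+B\delta(t),\qquad \rho(h)=\sqrt{\nu h}\,e^{\nu h/20}.$$
By Condition 2.1, $A\delta(0)\le10^{-4}$ and the slope of $\log\alpha(t)$ lies in $[-\nu/10,0]$. Also $\sqrt y\le2e^{y/20}$ for $y\ge0$. Hence, for $r,h\ge0$,
$$\psi(t)\le\psi(t-r)\le e^{\nu r/20}\psi(t),\qquad \nu h\le2\rho(h). \tag{6}$$

Fix a horizon $T=t_{k_*}$, and define
$$[u]=\sup_{s<t\le T}\frac{|u(t)-u(s)|}{\psi(s)\rho(t-s)},\qquad M=\sup_{t\le T}\frac{|x(t)|}{\psi(t)}.$$
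On $(-\infty,T]$, the paths of $x$ are uniformly bounded and Lipschitz, and $\psi$ is bounded away from zero. Thus $[x]$ and $M$ are finite.

### A.1 Step One: Bounding the Filter

**Lemma A.1.** *Let $u$ be a bounded process with continuous paths on $(-\infty,T]$. Then*
$$[\mathcal Tu]\le3.84[u],\qquad |\mathcal Tu(t)-u(t)|\le2.1[u]\psi(t)\quad(t\le T).$$

*Proof.* Let $h=t-s>0$. Since $\int_0^hK(r)dr=I-e^{-Nh}$,
$$\begin{aligned}\mathcal Tu(t)-\mathcal Tu(s)={}&\int_0^hK(r)\big(u(t-r)-u(t)\big)dr+(I-e^{-Nh})\big(u(t)-u(s)\big)\\&+\int_0^\infty\big(K(r+h)-K(r)\big)\big(u(s-r)-u(s)\big)dr.\end{aligned}$$
We bound the three terms in units of $[u]\psi(s)\rho(h)$, using (4) and Minkowski's inequality.

In the first term, $\|K(r)\|\le1/(er)$ and the increment is at most $\sqrt{r/h}$ units. This term contributes at most $2/e$. The second contributes at most $1$.

In the third term, (6) bounds the increment by $[u]\psi(s)\sqrt{\nu r}\,e^{\nu r/10}$. For each $n\ge\nu$,
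$$e^{\nu r/10}\big(ne^{-nr}-ne^{-n(r+h)}\big)\le\int_r^{r+h}n^2e^{-0.9nv}dv\le\frac{4}{0.81e^2}\,\frac{h}{r(r+h)}.$$
Since $\int_0^\infty\frac{h\sqrt{\nu r}}{r(r+h)}dr=\pi\sqrt{\nu h}$, this term contributes at most $4\pi/(0.81e^2)<2.1$. The total is less than $3.84$.

For the second claim, use $\|K(r)\|\le\frac{2}{er}e^{-\nu r/2}$ to obtain
$$|\mathcal Tu(t)-u(t)|\le[u]\psi(t)\,\frac2e\int_0^\infty\sqrt{\nu/r}\;e^{-0.4\nu r}dr=\frac2e\sqrt{\frac{\pi}{0.4}}\,[u]\psi(t).$$
The constant is less than $2.1$. ∎

### A.2 Step Two: Bounding the Noise

Let $W(t)=x(t)-x_0-\int_0^t\bar G(x(v))dv$ for $t\ge0$, and let $W(t)=0$ for $t\le0$.

**Lemma A.2.** $[W]\le21\,(1+A\delta(0)M)$.

*Proof.* Since $W$ and $\psi$ are constant on $(-\infty,0]$, it suffices to consider $0\le s<t\le T$. Let $h=t-s$, let $s\in[t_k,t_{k+1})$, and put $\sigma=B+A\max_{k\le j\le k_*}|x_j|$. Define
$$\xi_j=G(x_j,Y_j)-\bar G(x_j)+w_j.$$
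For $k\le j<k_*$, we have $|\xi_j|\le3\sigma$ and $|x_{j+1}-x_j|\le2\alpha_k\sigma$.

*Unweighted sums.* Assumption 2.2 gives $\|P^{i\tau}(y,\cdot)-\mu\|_{\rm TV}\le2^{-i}$ (Levin and Peres, 2017, Section 4.5). Define
$$R(x,y)=\sum_{i\ge1}\sum_{y'}\big(P^{i\tau}(y,y')-\mu(y')\big)G(x,y'),\qquad U=G-\bar G+R.$$
Then $P^\tau U=R$, and $U$ is $4A$-Lipschitz in $x$. Moreover, $\|R\|\le2(A\|x\|+B)$ and $\|U\|\le4(A\|x\|+B)$.

Let $j_1<\dots<j_p$ be a progression of step $\tau$ in $[k,k_*)$. Then
$$\begin{aligned}\sum_{i=1}^p\big(G(x_{j_i},Y_{j_i})-\bar G(x_{j_i})\big)={}&U(x_{j_1},Y_{j_1})-R(x_{j_p},Y_{j_p})\\&+\sum_{i=2}^p\big(U(x_{j_{i-1}},Y_{j_i})-R(x_{j_{i-1}},Y_{j_{i-1}})\big)\\&+\sum_{i=2}^p\big(U(x_{j_i},Y_{j_i})-U(x_{j_{i-1}},Y_{j_i})\big).\end{aligned}$$
The first line on the right has size at most $6\sigma$. In the second line, term $i$ is $\mathcal F_{j_i+1}$-measurable and has mean zero given $\mathcal F_{j_{i-1}+1}$. That line therefore has size at most $6\sigma\sqrt{Sp}$. The third has size at most $8A\alpha_k\tau p\sigma$.

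Split any $n$ consecutive indices in $[k,k_*)$ into at most $\tau$ such progressions. Their lengths satisfy $\sum\sqrt p\le\sqrt{\tau n}$. The terms $w_j$ add at most $\sigma\sqrt{Sn}$. Thus
$$\Big|\sum_{j=l}^{l+n-1}\xi_j\Big|\le\sigma\big(13\sqrt{S\tau n}+8A\alpha_k\tau n\big).$$

*Weighted sums.* Since the stepsizes are nonincreasing, summation by parts gives
$$\sum_{j=l}^{l+n-1}\alpha_j\xi_j=\sum_{i=1}^nc_i\sum_{j=l}^{l+i-1}\xi_j,$$
where $c_i\ge0$, $\sum c_i=\alpha_l$ and $\sum ic_i=t_{l+n}-t_l$. If $[t_l,t_{l+n}]\subseteq[s,t]$, Cauchy–Schwarz gives $\sum c_i\sqrt i\le\sqrt{\alpha_kh}$. The weighted sum then has size at most $\sigma(13\sqrt{S\tau\alpha_kh}+8A\tau\alpha_kh)$.

*Interpolation.* On $(t_j,t_{j+1})$, the derivative $\dot W$ differs from $\xi_j$ by $\bar G(x_j)-\bar G(x(v))$, which has size at most $2A\alpha_k\sigma$. The interval $[s,t]$ contains at most two incomplete grid intervals, each of length at most $\min(\alpha_k,h)\le\sqrt{\alpha_kh}$. Therefore
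$$|W(t)-W(s)|\le\sigma\big(19\sqrt{S\tau\alpha_kh}+10A\tau\alpha_kh\big). \tag{7}$$
By (6), the right side is at most $\sigma\delta(t_k)(19+20A\delta(0))\rho(h)\le20\sigma\delta(t_k)\rho(h)$. Finally,
$$\sigma\delta(t_k)\le(1+A\delta(0)M)\psi(t_k),\qquad \psi(t_k)\le1.05\,\psi(s).\qquad∎$$

### A.3 Step Three: Closing the Loop

Let $u=H(x)$ and $g(t)=e^{-Nt_+}(x_0-H(x_0))$. Then
$$x=\mathcal Tu+(W-\mathcal TW)+g. \tag{8}$$
Indeed, both sides equal $x_0$ for $t\le0$. For $t\ge0$, both $x-W$ and $\mathcal T(u-W)+g$ solve $\dot y=N(u-W-y)$.

We have $\|x_0-H(x_0)\|\le1.25\|x_0\|$ and
$$\|e^{-Nt_+}-e^{-Ns_+}\|\le e^{-\nu s_+}\sqrt{\kappa\nu(t-s)}.$$
Hence $[g]\le1.25$ and $|g(t)|\le1.25\psi(t)$. Contraction gives $[u]\le[x]/4$. By (8) and Lemma A.1,
$$[x]\le0.96[x]+4.84[W]+1.25,\qquad\text{so}\qquad [x]\le121[W]+32.$$

Next write $\mathcal Tu=u+(\mathcal Tu-u)$ in (8), and use $|u(t)|\le|x(t)|/4$. This gives
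$$M\le M/4+2.1\big([x]/4+[W]\big)+1.25,\qquad\text{so}\qquad M\le88[W]+25.$$
Lemma A.2 now yields $M\le1873+0.185M$, and hence $M\le2300$. Since the horizon was arbitrary, $|x_k|\le2300\,\psi(t_k)$ for all $k$. Squaring proves the theorem with $C_0=2\cdot2300^2$. ∎

## B Proof of Theorem 3.1

Splitting the integral at $1/(\kappa\nu)$ and $1/\nu$ gives
$$\int_0^\infty\max_{\nu\le n\le\kappa\nu}ne^{-nr}\,dr=\Big(1-\frac1e\Big)+\frac{\log\kappa}{e}+\frac1e=\frac1{\beta_\kappa}. \tag{9}$$
We also use a consequence of the Hahn–Banach theorem: if $\|u\|\le b\|x\|$, then $u=Jx$ for some matrix $J$ with $\|J\|\le b$.

### B.1 Proof of Part 1

By (4) and (9), there is $c\in(0,N_{\min})$ with
$$\theta:=\beta\int_0^\infty\|K(r)\|e^{cr}dr<1.$$
Consider $\dot x=N(J(t)-I)x$, where $J(t)$ is piecewise constant and $\|J(t)\|\le\beta$. Its solutions satisfy
$$x(t)=e^{-Nt}x(0)+\int_0^tK(r)J(t-r)x(t-r)\,dr.$$
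Taking suprema over bounded time intervals gives $e^{ct}\|x(t)\|\le\|x(0)\|/(1-\theta)$.

Let $q(v)$ be the supremum of $e^{ct}\|x(t)\|$ over $t\ge0$ and all such $J(\cdot)$, with $x(0)=v$. Then $q$ is a norm. Concatenating two choices of $J(\cdot)$ shows that $e^{\eta N(J-I)}$ has $q$-operator norm at most $e^{-c\eta}$ whenever $\|J\|\le\beta$.

Consequently, $I+\eta N(J-I)$ has $q$-operator norm at most $e^{-c\eta}+O(\eta^2)$, uniformly in $J$. This is less than one for small $\eta$. Every difference $H(x)-H(y)$ equals $J(x-y)$ for one such $J$, so the instance is reducible. ∎

### B.2 Proof of Part 2

Fix $b\in(\beta_\kappa,\beta)$.

*A periodic curve.* By (9), there are $L>0$ and $n_1,\dots,n_p\in[1/\kappa,1]$, including both endpoints, such that
$$\int_0^L\max_in_ie^{-n_ir}dr>1/b.$$
Let $i(r)$ be a piecewise constant maximizing index. Let $v$ be the $L$-periodic function with $v(-r)=e_{i(r)}$ for $0\le r<L$, where $e_i$ is a coordinate vector of $\mathbb R^p$. Let $y=\mathcal Tv$, using the frequencies $n_i$. Then $y$ is continuous and periodic, and $\|y(0)\|_1>1/b$.

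For a large integer $n$, form matrices $z(t)$ and $u(t)$ with rows $y(t+jL/n)$ and $v(t+jL/n)$, for $0\le j<n$. Give entry $(j,i)$ the frequency $n_i$, and use the norm $\max_j\sum_i|x_{ji}|$. By continuity of $y$, we have $\|z(t)\|\ge1/b$ for all $t$. Thus
$$\dot z=N(u-z)\ \text{ almost everywhere},\qquad \|u(t)\|=1\le b\|z(t)\|. \tag{10}$$

*The contraction.* Let $J_1,J_2,\dots$ be dense in $\{J:\|J\|\le b\}$, and let $\epsilon=\beta/b-1$. Define $H(0)=0$ and
$$H(x)=J(\|x\|)\,x,\qquad J(r)=\sum_{l\ge1}\big(1-|\epsilon\log r-2l|\big)_+J_l.$$
At most one term is nonzero for each $r$. Hence $\|J(r)\|\le b$ and $\|J(r)-J(r')\|\le b\epsilon|\log(r/r')|$. For $0<\|x\|\le\|x'\|$,
$$\|H(x')-H(x)\|\le b\|x'-x\|+b\epsilon\|x\|\log\frac{\|x'\|}{\|x\|}\le\beta\|x'-x\|.$$
So $H$ is a $\beta$-contraction. It agrees with $J_l$ on the sphere of radius $e^{2l/\epsilon}$.

Suppose that $q$ is a Lyapunov norm with rate $c$. Its one-sided directional derivative satisfies $q'(x;N(H(x)-x))\le-cq(x)$. By homogeneity,
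$$q'\big(x;N(J_l-I)x\big)\le-cq(x)\quad\text{for all }x\text{ and }l.$$
The derivative is continuous in the direction. By density, $q'(x;N(u-x))\le-cq(x)$ whenever $\|u\|\le b\|x\|$. Then (10) forces $q(z(t))\to0$, although $z$ is periodic and nonzero. ∎

## C Proof of Theorem 3.2

For $z\in\mathbb C^m$, let $\ell(z)$ be a quarter of the perimeter of $\mathrm{conv}\{\pm z_1,\dots,\pm z_m\}$. The perimeter of a segment is twice its length.

**Lemma C.1.** *We have*
$$\ell(z)=\min\Big\{\sum_j|c_j|:\ z=\sum_jc_ja^j,\ \ c_j\in\mathbb C,\ a^j\in[-1,1]^m\Big\}.$$
*In particular, $\ell$ is a complex norm.*

*Proof.* A representation with coefficients $c_j$ exists exactly when the Minkowski sum $\sum_j[-c_j,c_j]$ contains every $z_i$. That sum has perimeter $4\sum_j|c_j|$, and perimeter is monotone on convex sets. This shows that the right side is at least $\ell(z)$. Equality holds because a centrally symmetric convex polygon is itself such a sum, with one segment for each pair of opposite edges. ∎

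Let $\Gamma$ be the closure of $\{1/(1+\mathrm iy):y>0\}$. It is the lower half of the circle with center $1/2$ and radius $1/2$.

The tangent segment from $-1$ to $\Gamma$ has length $\sqrt2$. The arc from its point of tangency to $1$ has length $\frac12\arccos(-1/3)$. These two pieces and their negatives form the boundary of $\mathrm{conv}(\Gamma\cup-\Gamma)$. Approximating this set by polygons gives
$$\sup\{\ell(z):m\ge1,\ z\in\Gamma^m\}=1/\beta_{\rm aff}. \tag{11}$$

### C.1 Proof of Part 1

Suppose that $N(J-I)$ is not Hurwitz. Since $-N$ is Hurwitz, there is $s\in(0,1]$ such that $N(sJ-I)$ has an eigenvalue $\mathrm i\omega$ with $\omega\ge0$. Its eigenvector satisfies
$$v=sD_zJv,\qquad z_i=\frac{N_i}{N_i+\mathrm i\omega}\in\Gamma.$$
Equip $\mathbb C^d$ with the norm $\max_t\|\mathrm{Re}(e^{\mathrm it}v)\|$. Real matrices keep their operator norms. By Lemma C.1 and (4), $D_z$ has norm at most $\ell(z)$. Thus $1\le\beta\ell(z)\le\beta/\beta_{\rm aff}$, a contradiction. ∎

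### C.2 Proof of Part 2

By (11) and continuity, there are positive $N_i$ and a number $\lambda$ with $\mathrm{Re}\,\lambda>0$ such that $z_i=N_i/(N_i+\lambda)$ satisfies $\ell(z)>1/\beta$. Every sign vector has $\ell(\varepsilon)=1$. The Hahn–Banach theorem therefore gives $c\in\mathbb C^m$ with
$$\sum_ic_iz_i=\ell(z),\qquad \Big|\sum_ic_i\varepsilon_i\Big|\le1\quad\text{for all }\varepsilon\in\{\pm1\}^m.$$

View $\mathbb C^m$ as $m$ real blocks of dimension two, and set
$$\|x\|=\max_\varepsilon\Big|\sum_i\varepsilon_ix_i\Big|,\qquad Jx=\frac{\sum_ix_i}{\ell(z)}\,c.$$
The norm is sign-invariant, and $\|J\|\le1/\ell(z)<\beta$. The nonzero vector $v=(c_iz_i)_i$ satisfies $Jv=c$, and hence $N(J-I)v=\lambda v$.

Let $\phi$ be a complex left eigenvector of the real matrix $N(J-I)$ for $\lambda$. With i.i.d. block indices, $\mathbb Ex_{k+1}=(I+\alpha_kN(J-I))\mathbb Ex_k$. Therefore
$$|\phi^\top\mathbb Ex_k|\ge|\phi^\top x_0|\prod_{j<k}(1+\alpha_j\mathrm{Re}\,\lambda),$$
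which tends to infinity unless $\phi^\top x_0=0$. ∎

## D Proof of Theorem 3.3

We build a periodic input whose increments are all enlarged by the filter by a factor of $4/3$. We then define $H$ to send the output back to the input. We use McShane's (1934) theorem: a real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

In this appendix, let $h_0=6^4$ and
$$\omega(h)=\int_1^{h_0}\min(h,\lambda)\,\lambda^{-3/2}d\lambda.$$
This function is concave and nondecreasing. It is linear on $[0,1]$ and constant on $[h_0,\infty)$.

### D.1 Step One: Enlarging One Increment

Fix $h>0$. Let $\bar h$ be the point of $[1,h_0]$ nearest to $h$, and put $\theta=1/\bar h$. For $\lambda\in[1,h_0]$, write $a=\min(h,\lambda)$ and $b=\max(h,\lambda)$. Define continuous functions $f_\lambda,g_\lambda$, vanishing near $-\infty$, by
$$\dot f_\lambda=\mathbf 1_{[-b,\,-b+\lambda]},\qquad \dot g_\lambda=\mathbf 1_{[-a,\,0]}-\mathbf 1_{[-h-\lambda,\,-h]}.$$
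Each changes by at most $\min(|t-s|,\lambda)$ between times $s$ and $t$.

Let $f$ and $g$ be their integrals against $\lambda^{-3/2}d\lambda$ over $[1,h_0]$, and put $u=\frac12(f+g,\,f-g)$. Then
$$\|u(t)-u(s)\|_1=\max\{|f(t)-f(s)|,\,|g(t)-g(s)|\}\le\omega(|t-s|). \tag{12}$$

Let $y_1=u_1$, and let $y_2$ be the result of filtering $u_2$ at frequency $\theta$. Integration by parts gives
$$(y_1+y_2)(t)=f(t)+\frac12\int_{-\infty}^te^{-\theta(t-v)}\big(\dot g(v)-\dot f(v)\big)dv.$$
Evaluating at $0$ and $-h$, we obtain
$$(y_1+y_2)(0)-(y_1+y_2)(-h)=\int_1^{h_0}a\,(1+E)\,\lambda^{-3/2}d\lambda,$$
where
$$E=\frac{1-e^{-\theta a}}{2\theta a}\Big(2-e^{-\theta b}-e^{-\theta(b-a)}\Big).$$

We claim that the mean of $E$ under the probability measure $a\lambda^{-3/2}d\lambda/\omega(h)$ exceeds $0.355$. The quantity $E$ is nonincreasing in $a$ and nondecreasing in $b$, and replacing $h$ by $\bar h$ does not change the measure. We may therefore assume $h\in[1,h_0]$, so that $\theta=1/h$. Put $r=a/b$.

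- If $\lambda\le h$, use $(1-e^{-r})/r\ge1-r/2$ and $e^{r-1}\le(1-r)/e+r$. These give $E\ge(1-1/e)(1-r/2)^2$.
- If $\lambda\ge h$, use $e^{1-1/r}\le r$. This gives $E\ge(1-1/e)(1-3r/4)\ge(1-1/e)(1-r/2)^2$.

Let $p=h^{-1/2}$ and $q=(h/h_0)^{1/2}$. Direct integration shows that the mean of $r$ is
$$\frac{2-p^3-q^3}{3(2-p-q)}.$$
This is at most $1/2$ exactly when $(p/2-p^3/3)+(q/2-q^3/3)\le1/3$. Each bracket is less than $1/4$. Since $pq=1/36$, one of them is at most $1/12$, so the inequality holds.

By Jensen's inequality, the mean of $E$ is at least $\frac9{16}(1-1/e)>0.355$. Hence
$$\|y(0)-y(-h)\|_1>1.355\,\omega(h). \tag{13}$$

### D.2 Step Two: Making the Input Periodic

Let $L\ge4h_0$ and $h\le L/2$. Write $\mathrm{dist}$ for distance on the circle $\mathbb R/L\mathbb Z$. Then $\omega(\mathrm{dist})$ is a metric, and it agrees with $\omega(|t-s|)$ on the arc $[-3L/4,0]$.

Restrict $f$ and $g$ to this arc, and extend them to the circle by McShane's theorem. The resulting periodic input satisfies (12) with $\mathrm{dist}(s,t)$ in place of $|t-s|$.

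The old and new inputs agree on the arc, and their coordinates differ by at most $2\omega(h_0)$ elsewhere. On the arc, $y_2$ therefore changes by $ce^{-\theta(t+3L/4)}$ for some $|c|\le2\omega(h_0)$. Since $1/h_0\le\theta\le1$, its increment over $[-h,0]$ changes by at most
$$2\omega(h_0)e^{-L/(4h_0)}\min(1,h).$$
Fix $L$ so large that this is at most $0.01\,\omega(h)$ for every $h\in(0,L/2]$.

Finally, replace $y_1=u_1$ by the result of filtering $u_1$ at a large frequency, which may depend on $h$. The change tends to zero uniformly in time as that frequency grows. For every $h\in(0,L/2]$, (13) thus gives two frequencies and a periodic pair $(u,y)$ with
$$y=\mathcal Tu,\qquad \|u(t)-u(s)\|_1\le\omega(\mathrm{dist}(s,t)),\qquad \|y(0)-y(-h)\|_1>\tfrac43\,\omega(h).$$

### D.3 Step Three: Enlarging All Increments

For each of these pairs and each of its time shifts, consider
$$Q(t,h')=\frac{\|y(t)-y(t-h')\|_1}{\omega(h')}.$$
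Since $y$ is continuously differentiable and $\omega$ is linear near zero, $Q$ extends continuously to the compact set $(\mathbb R/L\mathbb Z)\times[0,L/2]$.

The open sets $\{Q>4/3\}$ cover every point with $h'>0$. They also cover the points with $h'=0$, because the pair built for $h=1$ must have $\|\dot y\|_1>\frac43\omega(1)=\frac43\omega'(0)$ at some time.

Take a finite subcover, and use its inputs and outputs as the rows of matrices $U(t)$ and $X(t)$. Let $N$ collect their frequencies. In the norm $\max_j(|x_{j1}|+|x_{j2}|)$,
$$\dot X=N(U-X),\qquad \|U(t)-U(s)\|\le\omega(\mathrm{dist}(s,t))\le\tfrac34\|X(t)-X(s)\|.$$
Thus $H(X(t))=U(t)$ defines a $3/4$-Lipschitz map on the orbit of $X$.

The norm is the maximum norm in the coordinates $x_{j1}\pm x_{j2}$. Applying McShane's theorem to each of these coordinates extends $H$ to a $3/4$-contraction of the whole space. The curve $X$ is then a nonconstant periodic solution of (2). By uniqueness of solutions, its orbit stays a positive distance from $x^*$.

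For the basic scheme with $w_k=0$, we have $\|x_{k+1}-x^*\|\le(1+2\alpha)\|x_k-x^*\|$. The iterates are therefore bounded on bounded time intervals, uniformly in $\alpha$. Inequality (7) did not use $\beta\le1/4$, so it shows that $W\to0$ in mean square, uniformly on such intervals, as $\alpha\to0$. Shift time so that $x_0=X(0)$. Grönwall's inequality gives $x_{\lfloor t/\alpha\rfloor}\to X(t)$ in mean square for each $t$, which proves the last claim. ∎
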